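\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rad}{\mathfrak r_N}
\newcommand{\st}{\mathfrak c}
\newcommand{\bxi}{\boldsymbol\xi}
\title{Minimax Rates for Panel Treatment Effects:\\ Fixed Effects, Nuisance Smoothness, and the Limits of Double Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a treatment effect can be estimated in the partially linear panel model with unit fixed effects and a common treatment date. The outcome depends on $d$ current covariates through a function of smoothness $s_g$. The group propensity given the covariates at $m\geq2$ dates has smoothness $s_p$, and the covariate density is only bounded. Root-$N$ estimation is possible if and only if $s_g+s_p/m\geq d/2$. Below this boundary we obtain the minimax exponent for every smoothness level, dimension and panel length. With common smoothness and first differences the boundary is $d/3$, whereas $d/4$ suffices when unit effects are replaced by group effects. The loss persists when the joint distribution of treatment and covariates is known at each date. Fixed effects therefore cause an incidental parameter problem even though differencing removes them exactly. Under a rank condition alone, the exponent is $\min\{1/2,s_g/d\}$.
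\end{abstract}

\section{Introduction}\label{sec:intro}
Policy evaluations often compare two groups before and after a reform, with unit effects, period effects and flexible adjustment for time-varying covariates. \citet{hms2026} study the 2018 US banking reform in this setting, with six balance-sheet ratios observed over twenty quarters. They show that the treatment coefficient is identified when some treatment variation survives the adjustment. Their confidence intervals, based on double/debiased machine learning (DML), require nuisance convergence rates that are assumed rather than derived. We ask what \emph{any} estimator needs in order to be accurate in this model, and whether the fixed effects change the answer.

The corresponding cross-sectional question has a well-known answer. Cross-fitted orthogonal scores give root-$N$ inference when both nuisance errors are smaller than $N^{-1/4}$ \citep{chernozhukov2018}. For functions of $d$ variables with smoothness $s$, this takes $s>d/2$. Series regression needs only $s\geq d/4$ \citep{donald1994,cattaneo2018}. The same value is the root-$N$ boundary for the expected conditional covariance and related functionals \citep{robins2008,robins2009}.

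For panels, the earlier results known to us are sufficient conditions. \citet{baltagi2002} and \citet{su2006} analyse series and kernel estimators of the partially linear fixed-effects model. \citet{klosin2022} and \citet{clarke2026} develop debiased learning procedures. Two opposite conjectures are natural. Differencing removes the unit effects exactly and leaves one unknown function of $d$ variables, so the boundary might stay at $d/4$. The differenced regression has $2d$ arguments, so it might double to $d/2$. Neither conjecture is correct.

There are four results. First, we find the minimax exponent for all smoothness indices, dimensions and fixed panel lengths (Theorem~\ref{thm:main}). Root-$N$ estimation is possible exactly when $s_g+s_p/m\geq d/2$, where $m$ counts the dates in the propensity's conditioning set. With common smoothness, the boundary is $d/3$ for first differences and $Td/(2T+2)$ for the full-history within specification. The lower bound applies to every estimator that uses the whole panel.

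Second, we show that the unit effects cause the increase (Theorem~\ref{thm:incidental}). Below the boundary, root-$N$ estimation can be impossible even when the distribution of group and covariates is known at each date. With group effects in place of unit effects, that knowledge gives root-$N$ estimation for every bounded outcome function. This is an incidental parameter problem in the sense of \citet{neyman1948}, in a static model with additive effects and strictly exogenous regressors.

Third, we determine what the rank condition of \citet[Corollary~2]{hms2026} delivers without overlap or a smooth propensity. The minimax exponent is then $\min\{1/2,s_g/d\}$ (Theorem~\ref{thm:rank}). Fourth, above the boundary, one least-squares regression gives uniformly valid confidence intervals for arbitrary covariate distributions (Proposition~\ref{prop:series}). With common smoothness, its requirement is smaller than that of the DML rate condition by a factor of $m+1$.

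Several tools come from earlier work. The root-$N$ estimator is analysed as in \citet{donald1994}. The estimator below the boundary uses the two-scale contrasts developed for variance estimation by \citet{dobriban2026} and \citet{aronow2026}; \citet{hou2026} use related contrasts for conditional treatment effects. Our treatment of the smooth propensity in the lower bound adapts the interpolation and signed-prior method of \citet{aronow2026}. Those papers concern a single cross-section. The main new step is Lemma~\ref{lem:labels}, which hides a treatment effect in the within-unit differences of one covariate function. Its proof adapts the independence argument for graph homomorphism counts of \citet{erdos1979}.

Section~\ref{sec:setup} states the model. Section~\ref{sec:rates} gives the minimax rates, and Section~\ref{sec:fe} examines the roles of fixed effects and overlap. Section~\ref{sec:estimation} describes the estimators, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplement.

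\section{The panel model and the measure of accuracy}\label{sec:setup}
\subsection{Treatment coding and panel transformations}
Units $i=1,\ldots,N$ are observed at dates $t=1,\ldots,T$, with $T\geq2$ fixed. Treatment starts at $t^*\in\{2,\ldots,T\}$ for the group $G_i=1$. Write $P_t=\ind\{t\geq t^*\}$, $D_{it}=G_iP_t$ and $q=T^{-1}\sum_tP_t$. The covariates are $X_{it}\in[0,1]^d$, with history $X_i=(X_{i1},\ldots,X_{iT})$. As in \citet[Section~3.3]{hms2026},
\begin{equation}
Y_{it}=\alpha_i+\lambda_t+\theta_0D_{it}+g_0(X_{it})+U_{it}.
\label{eq:model}
\end{equation}

Fix a set $\mathcal S$ of $m\geq2$ dates containing at least one pre-treatment and one post-treatment date. Put $A_i=(X_{it})_{t\in\mathcal S}$, a vector of dimension $k=md$, and $p(A_i)=\Pr(G_i=1\mid A_i)$. The first-difference (FD) specification has $\mathcal S=\{t^*-1,t^*\}$. The full-history within specification has $\mathcal S=\{1,\ldots,T\}$.

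Let $\Delta_{\mathcal S}$ take the post-treatment average minus the pre-treatment average over the dates in $\mathcal S$. Then
\begin{equation}
H_i:=\Delta_{\mathcal S}Y_i=\Delta_{\mathcal S}\lambda+\theta_0G_i+g_i^\Delta+U_i^\Delta,
\qquad g_i^\Delta=\Delta_{\mathcal S}\,g_0(X_{i\cdot}),\quad U_i^\Delta=\Delta_{\mathcal S}U_i.
\label{eq:collapsed}
\end{equation}

\subsection{Assumptions}
For $s>0$, the H\"older norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest of these derivatives. Fix $s_g,s_p>0$. Fix also a constant $B\geq B_0$, where $B_0$ is sufficiently large in terms of $d$, $T$, $s_g$ and $s_p$.

\begin{assumption}[Sampling and strict exogeneity]\label{ass:model}
The vectors $(Y_i,G_i,X_i,\alpha_i)$ are i.i.d.\ and satisfy~\eqref{eq:model}, with $\E[U_{it}\mid G_i,X_i,\alpha_i]=0$ and $\E[U_{it}^4\mid G_i,X_i]\leq B$. The unobserved $\alpha_i$ and the constants $\lambda_t$ and $\theta_0$ are unrestricted.
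\end{assumption}
\begin{assumption}[Outcome smoothness]\label{ass:g}
$\|g_0\|_{C^{s_g}}\leq B$ on $[0,1]^d$.
\end{assumption}
\begin{assumption}[Overlap and propensity smoothness]\label{ass:p}
The propensity has a version on $[0,1]^k$ with $\|p\|_{C^{s_p}}\leq B$ and $1/B\leq p\leq1-1/B$.
\end{assumption}
\begin{assumption}[Covariate density]\label{ass:density}
The history $X_i$ has a Lebesgue density bounded by $B$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying Assumptions~\ref{ass:model}--\ref{ass:density}. It allows heteroskedasticity, serial dependence and trending covariates. Fix $\gamma\in(0,1/2)$ and, for any class $\mathcal Q$, define the minimax radius
\begin{equation}
\rad(\mathcal Q)=\inf\Bigl\{r>0:\ \inf_{\widehat\theta}\sup_{P\in\mathcal Q}
\Pr\nolimits_P(|\widehat\theta-\theta_0|>r)\leq\gamma\Bigr\}.
\end{equation}
The inner infimum runs over all functions of the observed records $(Y_i,G_i,X_i)_{i\leq N}$. Thus $\rad$ is the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\gamma$. Constants $c,C>0$ do not depend on $N$ or on the law, and stochastic orders are uniform over the stated class.

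\section{Panel specifications and attainable rates}\label{sec:rates}
\subsection{The minimax exponent}
Define
\begin{equation}
\kappa=\frac{s_g}{d}+\frac{s_p}{md},\qquad
\underline s=\min\{s_p,1\},\qquad
\rho=\frac{s_p+ms_g+\underline s}{md+2\underline s}.
\label{eq:exponents}
\end{equation}
The quantity $N^{-\kappa}$ is the product of the two approximation errors when each nuisance function is approximated with $N$ terms. If $\kappa<1/2$, then $\kappa<\rho<1/2$.

\begin{theorem}[Minimax rate under unit fixed effects]\label{thm:main}
\emph{(i) Root-$N$ region.} If $\kappa\geq1/2$, then $cN^{-1/2}\leq\rad(\mathcal P)\leq CN^{-1/2}$ for all large $N$.

\emph{(ii) Below the boundary.} If $\kappa<1/2$, then for every $\epsilon>0$ and all large $N$,
\begin{equation}
N^{-\rho-\epsilon}\leq\rad(\mathcal P)\leq CN^{-\rho}.
\end{equation}
The lower bounds remain valid when the errors are known to be independent standard normal and $G_i$ is known to be independent of $X_i$ given $A_i$.
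\end{theorem}

Table~\ref{tab:thresholds} compares the boundary with the condition used for panel DML. \citet[Section~5.1]{hms2026} require an $L^2$ propensity error of $o_p(N^{-1/4})$. The best uniform rate for that error is $N^{-s_p/(2s_p+md)}$ \citep{stone1982}, so the condition needs $s_p>md/2$. Part (i) shows that most of this requirement can be removed. Part (ii) shows that no choice of learner, sample splitting or higher-order correction removes the rest.

\begin{table}[htbp]
\centering\small
\caption{Smoothness for root-$N$ estimation when $s_g=s_p=s$}\label{tab:thresholds}
\begin{tabular}{@{}llll@{}}
\toprule
Specification & DML rate condition needs & Root-$N$ estimation & $d=6$, $T=20$\\\midrule
Group effects only & $s>d/2$ & if $s\geq d/4$ & $3$ versus $1.5$\\
Unit effects, FD & $s>d$ & iff $s\geq d/3$ & $6$ versus $2$\\
Unit effects, within & $s>Td/2$ & iff $s\geq Td/(2T+2)$ & $60$ versus $20/7$\\
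\bottomrule
\end{tabular}
\par\smallskip\begin{minipage}{.95\linewidth}\footnotesize
Notes: The rows impose smoothness on the one-date, two-date and full-history propensities, respectively. These are different assumptions. Corollary~\ref{cor:thirds} compares group and unit effects over a common class of covariate and group distributions. The last column evaluates the two preceding columns.
\end{minipage}
\end{table}

\subsection{Why differencing does not restore the cross-sectional problem}\label{sec:idea}
Divide $[0,1]^d$ into $N^{1+\epsilon}$ cells. In a cross-section, about $N^{1-\epsilon}$ pairs of units share a cell, and subtracting their outcomes nearly cancels $g_0$. In a panel, the same subtraction leaves two unit effects. Removing them brings in other dates, and hence the values of $g_0$ in other cells. Join each unit to the cells it visits. A contrast cancels both the unit effects and the cell values only if it runs around cycles of this graph. With $N^{1+\epsilon}$ cells, the graph has no cycle with high probability. Every pattern of within-unit changes, including a treatment effect, can then be written as differences of cell values.

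This observation is not yet a lower bound, because $g_0$ must be chosen before the sample is drawn. The proof gives each cell a random label that determines $g_0$ there, and lets the covariate density depend on the labels. Lemma~\ref{lem:labels} chooses this dependence so that effects of opposite sign produce the same outcome moments on every small cycle-free configuration. Lemma~\ref{lem:states} then reproduces the construction with a smooth propensity. The reproduction fails only for units with unusually close values of $A_i$. Close pairs thus help with the propensity but not with the outcome function, which is why $\underline s$ in~\eqref{eq:exponents} involves $s_p$ alone.

\section{Fixed effects, overlap and the rank condition}\label{sec:fe}
\subsection{An incidental parameter problem}
The increase in Theorem~\ref{thm:main} might be attributed to the larger conditioning set rather than to the unit effects. To separate the two, we give the researcher the distribution of $(G_i,X_{it})$ at each date, and hence the one-date propensities $p_t(x)=\Pr(G_i=1\mid X_{it}=x)$. The model has \emph{group effects} if $\alpha_i$ is a function of $G_i$.

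\begin{theorem}[Known distributions at every date]\label{thm:incidental}
Let $\kappa<1/2$. There are $\epsilon>0$ and, for each large $N$, distributions $F_1,\ldots,F_T$ on $\{0,1\}\times[0,1]^d$ with the following properties. Their propensities $p_t$ are infinitely differentiable, take values in $[1/4,3/4]$ and do not depend on $N$.

\emph{(i) Unit effects.} The class $\mathcal P_F$ of laws in $\mathcal P$ with $(G_i,X_{it})\sim F_t$ for every $t$ satisfies $\rad(\mathcal P_F)\geq N^{-1/2+\epsilon}$.

\emph{(ii) Group effects.} Under Assumption~\ref{ass:model}, group effects and the same $F_t$, one estimator has error $O_p(N^{-1/2})$ uniformly over all measurable $g_0$ with $|g_0|\leq B$.
\end{theorem}

\begin{corollary}[From $d/4$ to $d/3$]\label{cor:thirds}
Let $s_g=s_p=s$, and add to Assumptions~\ref{ass:model}--\ref{ass:density} that $\|p_t\|_{C^s}\leq B$ and $1/B\leq p_t\leq1-1/B$ for every $t$. With group effects, root-$N$ estimation is possible whenever $s\geq d/4$. With unit effects, it is possible if and only if $s\geq md/(2m+2)$. For first differences this is $s\geq d/3$.
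\end{corollary}

With group effects, each date can be adjusted separately. With unit effects, a weight must balance the covariates at several dates simultaneously. Such a weight depends on the joint distribution across dates, which the one-date distributions do not determine. An exact model for treatment given current covariates therefore does not protect a fixed-effects analysis against a rough outcome function.

\subsection{The rank condition without overlap}
Overlap can fail when groups are defined by a covariate such as size. \citet[Corollary~2]{hms2026} identify $\theta_0$ under a weaker condition. Let $\mathcal M_W$ be the $L^2$ closure of the functions $f(X_{it})-T^{-1}\sum_{t'}f(X_{it'})+a_t$ with $\sum_ta_t=0$. Here the norm averages over a unit and a uniformly drawn date. With $D^w_{it}=G_i(P_t-q)$, their condition is
\[
J_{\mathcal M}=\|D^w-\Pi_{\mathcal M_W}D^w\|_2^2>0.
\]
Let $\mathcal P_J$ contain the laws satisfying Assumptions~\ref{ass:model} and~\ref{ass:g} and $J_{\mathcal M}\geq1/B$. Nothing else is required of the propensity or the covariate distribution.

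\begin{theorem}[Minimax rate under the rank condition]\label{thm:rank}
If $s_g>d/2$, then $\rad(\mathcal P_J)\asymp N^{-1/2}$. If $s_g=d/2$, then $cN^{-1/2}\leq\rad(\mathcal P_J)\leq CN^{-1/2}\log N$. If $s_g<d/2$, then for every $\epsilon>0$ and all large $N$,
\[
N^{-s_g/d-\epsilon}\leq\rad(\mathcal P_J)\leq CN^{-s_g/d}.
\]
\end{theorem}

A sufficiently smooth outcome function thus makes overlap unnecessary. Conversely, the lower bound uses full-history propensities in $[1/4,3/4]$. Overlap without propensity smoothness does not improve the exponent.

\section{Estimation and inference}\label{sec:estimation}
\subsection{One regression in the root-$N$ region}
For a large integer $K$, let $\mathcal G_K$ be the piecewise polynomials of degree at most $\lceil s_g\rceil-1$ on the finest regular grid of $[0,1]^d$ for which the dimension is at most $K$. Define $\mathcal F_K$ in the same way on $[0,1]^k$, with degree at most $\lceil s_p\rceil-1$. Regress $H_i$ on $G_i$ and two sets of controls: $\Delta_{\mathcal S}f(X_{i\cdot})$ for $f\in\mathcal G_K$, and $f(A_i)$ for $f\in\mathcal F_K$. If $Q$ is the orthogonal projection off all these controls, the coefficient is
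\begin{equation}
\widehat\theta=\frac{G'QH}{G'QG}.
\label{eq:series}
\end{equation}
Collinear controls and empty cells are allowed. Ratios with a zero denominator are set to zero. Put $V_i=G_i-p(A_i)$ and $J_G=\E[V_i^2]$.

\begin{proposition}[Rate and confidence intervals for the two-basis regression]\label{prop:series}
Maintain Assumptions~\ref{ass:model}--\ref{ass:p}.

\emph{(i) Rate.} With $K=\lfloor N/4\rfloor$, $\widehat\theta-\theta_0=O_p(N^{-1/2}+N^{-\kappa})$.

\emph{(ii) Inference.} If $\kappa>1/2$ and $K=\lfloor N/\log N\rfloor$, then
\begin{equation}
\sqrt N(\widehat\theta-\theta_0)=N^{-1/2}\sum_iV_iU_i^\Delta/J_G+o_p(1).
\label{eq:alr}
\end{equation}
Let $\widehat U=Q(H-\widehat\theta G)$, let $\widehat V_i$ be $(QG)_i$ clipped to $[-1,1]$, and set $\widehat{\mathrm{se}}^2=\sum_i\widehat V_i^2\widehat U_i^2/(G'QG)^2$. Then $(\widehat\theta-\theta_0)/\widehat{\mathrm{se}}$ is asymptotically standard normal, uniformly over the laws with $\E[(V_iU_i^\Delta)^2]\geq1/B$.
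\end{proposition}

The influence function in~\eqref{eq:alr} is that of the partialling-out score with known nuisance functions. Relative to that score, the weaker smoothness requirement has no first-order cost in variance.

\subsection{A matched instrument below the boundary}\label{sec:twoscale}
For $\kappa<1/2$, let $\eta$ be the largest power of $1/2$ not exceeding $N^{-(1-2\kappa)/(k+2\underline s)}$. Then
\begin{equation}
\eta^{\underline s}N^{-\kappa}\asymp(N\eta^k)^{-1/2}\asymp N^{-\rho}.
\label{eq:balance}
\end{equation}
Split the units by index into \emph{main}, \emph{donor} and \emph{anchor} samples of size $n=\lfloor N/3\rfloor$. Partition $[0,1]^k$ into large cubes of side $h$, with $\Lambda_1\leq nh^k\leq2\Lambda_1$, and each large cube into small cubes of side $\eta h$.

Let $r$ be the dimension of the polynomials of degree at most $\lceil s_p\rceil-1$ in $k$ variables. A large cube is \emph{usable} if it contains at most $\Lambda_2$ main units, and contains $r$ anchors whose positions, rescaled to the unit cube, have Vandermonde determinant at least $1/\Lambda_2$ in absolute value. Take the first such anchors $j_1,\ldots,j_r$, with Lagrange polynomials $\mathcal L_1,\ldots,\mathcal L_r$. A main unit $i$ is \emph{matched} if its large cube is usable and its small cube contains a donor. With $j$ the first such donor, set
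\begin{equation}
Z_i=G_i-G_j-\sum_{u=1}^r\{\mathcal L_u(A_i)-\mathcal L_u(A_j)\}G_{j_u}.
\label{eq:instrument}
\end{equation}
Set $Z_i=0$ for unmatched units. On the whole main sample, let $Q_1$ project off a constant and the controls $\Delta_{\mathcal S}f(X_{i\cdot})$, $f\in\mathcal G_{\lfloor n/4\rfloor}$. The estimator is $\widetilde\theta=Z'Q_1H/Z'Q_1G$.

\begin{proposition}[Rate of the matched instrument]\label{prop:twoscale}
Let $\kappa<1/2$. There are constants $\Lambda_1,\Lambda_2,C$ such that $\sup_{P\in\mathcal P}\Pr_P(|\widetilde\theta-\theta_0|>CN^{-\rho})\leq\gamma$ for all large $N$.
\end{proposition}

\subsection{Balancing weights without overlap}\label{sec:balancing}
Theorem~\ref{thm:rank} is attained by a minimax linear estimator, in the spirit of \citet{hirshberg2021}. Put $\check\theta=\sum_{i,t}w_{it}Y_{it}$, where $w$ minimises
\begin{equation}
\sup_{\|g\|_{C^{s_g}}\leq1}\Bigl\{\sum_{i,t}w_{it}g(X_{it})\Bigr\}^2+\sum_{i,t}w_{it}^2
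\label{eq:balancing}
\end{equation}
subject to $\sum_tw_{it}=0$ for each $i$, $\sum_iw_{it}=0$ for each $t$, and $\sum_{i,t}w_{it}D_{it}=1$. Set $w=0$ if the constraints are infeasible. No treatment regression is fitted.

\subsection{Limits of the results}
Below the boundary, the bounds determine the exponent but leave a factor $N^{o(1)}$ open. The least favourable covariate densities are rough and vanish on part of the cube, as in \citet{kennedy2024}. Smoothness of the joint density across dates could permit faster rates. The matched instrument uses the smoothness indices, and adaptation is not studied. The results concern a constant effect and fixed $T$. They are worst-case asymptotic statements and do not assess coverage in any particular data set.

\section{Conclusion}\label{sec:conclusion}
Removing unit effects algebraically does not remove their statistical cost. With a nonparametric covariate function, root-$N$ estimation is possible exactly when $s_g+s_p/m\geq d/2$, and the minimax exponent is $\rho$ otherwise. Outcome smoothness keeps its full value in this condition. Propensity smoothness is discounted by the number of dates on which the propensity is conditioned.

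For practice, the asymmetry favours effort on the outcome model. Its basis should be built in levels, transformed afterwards and made much richer than prediction alone would suggest. Adding a propensity basis to that regression reaches the root-$N$ boundary, which no other procedure can improve under the same assumptions.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\section{Upper bounds}\label{app:upper}
Write $p$, $V$, $g^\Delta$ and $U^\Delta$ also for the vectors of sample values. Taylor expansion on each cell shows that $\mathcal G_K$ approximates $g_0$ uniformly within $CK^{-s_g/d}$, and that $\mathcal F_K$ approximates $p$ within $CK^{-s_p/k}$.

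Given all the $A_i$, the $V_i$ are independent, centred and bounded by one, with variances at least $c$. Hence, for a matrix $\mathsf B$ determined by the $A_i$,
\begin{equation}
\Var(V'\mathsf BV\mid A_1,\ldots,A_N)\leq2\|\mathsf B\|_F^2.
\label{eq:quadratic}
\end{equation}
Given all the $(G_i,A_i)$, the $U_i^\Delta$ are independent and centred, with bounded fourth moments.

\subsection{Proof of Proposition~\ref{prop:series}}
The projection $I-Q$ has rank at most $2K$, and $Q$ annihilates constants. The approximation bounds give
\[
\|Qp\|\leq C\sqrt NK^{-s_p/k},\qquad\|Qg^\Delta\|\leq C\sqrt NK^{-s_g/d}.
\]
The conditional mean of $V'QV$ is at least $c(N-2K)$, and its conditional variance is at most $2N$. Since $\|Qp\|=o(\sqrt N)$, we have $G'QG\geq cN$ with probability tending to one. By~\eqref{eq:collapsed},
\begin{equation}
(\widehat\theta-\theta_0)\,G'QG=p'Qg^\Delta+V'Qg^\Delta+G'QU^\Delta.
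\label{eq:three}
\end{equation}
The first term is $O(NK^{-\kappa})$ by Cauchy--Schwarz. Conditional variances show that the second is $O_p(\|Qg^\Delta\|)=o_p(\sqrt N)$ and the third is $O_p(\sqrt N)$. This proves (i).

In (ii), the first term of~\eqref{eq:three} is $o(\sqrt N)$. Also
\[
\E\|QG-V\|^2\leq2\E\|(I-Q)V\|^2+2\E\|Qp\|^2\leq4K+o(N)=o(N).
\]
Thus $G'QG/N=J_G+o_p(1)$ and $G'QU^\Delta=V'U^\Delta+o_p(\sqrt N)$, which gives~\eqref{eq:alr}.

Next, $\widehat U-U^\Delta=-(I-Q)U^\Delta+Qg^\Delta-(\widehat\theta-\theta_0)QG$ has squared norm $o_p(N)$. Since $|\widehat V_i|\leq1$,
\[
\sum_i(\widehat V_i\widehat U_i-V_iU_i^\Delta)^2
\leq2\|\widehat U-U^\Delta\|^2+2\sum_i(\widehat V_i-V_i)^2(U_i^\Delta)^2.
\]
The last sum has conditional mean at most $C\|QG-V\|^2$, so the right side is $o_p(N)$. Chebyshev's inequality now gives $N\widehat{\mathrm{se}}^2=\E[(V_iU_i^\Delta)^2]/J_G^2+o_p(1)$. Lyapunov's theorem applies uniformly because fourth moments are bounded. \qed

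\subsection{Proof of Proposition~\ref{prop:twoscale}}
\paragraph{The instrument.}
Let $\mathcal I$ be the set of matched units, and write $Z=\mathsf ZG_{\mathrm{all}}$, where the subscript indicates all three samples. The matrix $\mathsf Z$ depends only on the covariates. Its absolute row and column sums are bounded, because a usable cube has at most $\Lambda_2$ main units and bounded Lagrange polynomials. Hence $\|\mathsf Z\|_{\mathrm{op}}\leq C$ and $\|\mathsf Z\|_F^2\leq C|\mathcal I|$. Put $a_N=\eta^{\underline s}N^{-s_p/k}$ and $b_N=N^{-s_g/d}$. We claim that
\begin{equation}
|(\mathsf Zp_{\mathrm{all}})_i|\leq Ca_N.
\label{eq:zbias}
\end{equation}
If $s_p\leq1$, the sum in~\eqref{eq:instrument} vanishes and $|p(A_i)-p(A_j)|\leq C(\eta h)^{s_p}$. If $s_p>1$, the contrast annihilates polynomials of degree at most $\lceil s_p\rceil-1$, so $p$ may be replaced by its Taylor remainder on the large cube. That remainder is $O(h^{s_p})$ and has gradient $O(h^{s_p-1})$. Also $|\mathcal L_u(A_i)-\mathcal L_u(A_j)|\leq C\eta$. The contrast is therefore $O(\eta h^{s_p})$, which proves~\eqref{eq:zbias}.

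\paragraph{The number of matches.}
Let $\delta=\gamma/32$. Call a main unit \emph{eligible} if its large cube is usable and its small cube has probability at least $\delta$ times its volume.

With probability at least $1-2\delta$, both cubes containing $A_i$ have probability at least $\delta$ times their volume. The number of anchors in such a large cube is binomial with mean at least $\delta\Lambda_1$. Choose $\Lambda_1$ so that this number is at least $r$ with probability at least $1-\delta$. The rescaled anchors have conditional density at most $B/\delta$, and the Vandermonde determinant is a nonzero polynomial. The expected number of other main units in the cube is at most $2B\Lambda_1$. A large $\Lambda_2$ therefore makes the remaining failure probability at most $\delta$.

Each main unit is thus ineligible with probability at most $4\delta$. By Markov's inequality, with probability at least $1-\gamma/2$ no more than $n/4$ are ineligible. On that event the diagonal entries of $Q_1$, which lie in $[0,1]$, sum to at least $n/2-1$ over the eligible units.

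Condition on the main and anchor covariates, and put $n_1=n\eta^k\to\infty$. Every unit is matched with probability at most $C\eta^k$, and every eligible unit with probability at least $c\eta^k$. Donor-occupancy indicators of distinct cubes are negatively correlated. The variance of $\sum_{i\in\mathcal I}(Q_1)_{ii}$ is therefore at most $\Lambda_2$ times its mean. Consequently,
\begin{equation}
\sum_{i\in\mathcal I}(Q_1)_{ii}\geq cn_1
\label{eq:trace}
\end{equation}
with probability at least $1-\gamma/2-o(1)$. The upper bound on the matching probability also gives
\[
|\mathcal I|=O_p(n_1),\qquad\|(Q_1p)_{\mathcal I}\|^2=O_p(n_1),\qquad
\|(Q_1g^\Delta)_{\mathcal I}\|^2=O_p(n_1b_N^2).
\]

\paragraph{The ratio.}
Condition now on all the $A_i$. For a vector $v$ determined by them, \eqref{eq:zbias} and $\|\mathsf Z\|_{\mathrm{op}}\leq C$ give
\[
Z'v=O(a_N|\mathcal I|^{1/2}\|v_{\mathcal I}\|)+O_p(\|v_{\mathcal I}\|).
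\]
Thus $Z'Q_1p=o_p(n_1)$ and $Z'Q_1g^\Delta=O_p(n_1a_Nb_N+\sqrt{n_1})$. Both $Z'Q_1U^\Delta$ and $(\mathsf Zp_{\mathrm{all}})'Q_1V$ are $O_p(\sqrt{n_1})$.

Donors and anchors lie outside the main sample. Hence $(\mathsf ZV_{\mathrm{all}})'Q_1V$ has conditional mean $\sum_{i\in\mathcal I}(Q_1)_{ii}\,p(A_i)\{1-p(A_i)\}$. Its conditional variance is $O(|\mathcal I|)$ by~\eqref{eq:quadratic}. On the event~\eqref{eq:trace}, the denominator $Z'Q_1G$ is therefore at least $cn_1-o_p(n_1)$, and
\[
\widetilde\theta-\theta_0=\frac{Z'Q_1(g^\Delta+U^\Delta)}{Z'Q_1G}=O_p(a_Nb_N+n_1^{-1/2}).
\]
This is $O_p(N^{-\rho})$ by~\eqref{eq:balance}. \qed

\subsection{Upper bounds in Theorem~\ref{thm:rank}}
Given groups and covariates, the mean squared error of $\check\theta$ is at most $C$ times the minimum of~\eqref{eq:balancing}. It suffices to exhibit good feasible weights.

Let $R=D^w-\Pi_{\mathcal M_W}D^w$. Time averaging is continuous in $L^2$, so $\sum_tR_{it}=0$ almost surely. Orthogonality to $\mathcal M_W$ then gives
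\[
\E R_{it}=0,\qquad\E\sum_tR_{it}g(X_{it})=0,\qquad
\E\sum_tR_{it}D_{it}=\E\sum_tR_{it}^2=TJ_{\mathcal M}\in[T/B,T]
\]
for every $t$ and every bounded $g$. Take $w_{it}$ proportional to $R_{it}-N^{-1}\sum_jR_{jt}$, scaled so that $\sum_{i,t}w_{it}D_{it}=1$. The subtracted means are $O_p(N^{-1/2})$. By Chebyshev's inequality, the normalising sum is at least $cN$ with probability tending to one. These weights are feasible and satisfy $\sum_{i,t}w_{it}^2=O_p(1/N)$.

The unit H\"older ball has supremum-norm entropy at most $Cv^{-d/s_g}$ at radius $v$ \citep[Theorem~2.7.1]{vdvw1996}. Symmetrise, and apply Dudley's bound conditionally on the data. The resulting factor $\{N^{-1}\sum_i(\sum_t|R_{it}|)^2\}^{1/2}$ has mean at most $T$. Therefore
\[
\E\sup_{\|g\|_{C^{s_g}}\leq1}\Bigl|\frac1N\sum_{i,t}R_{it}g(X_{it})\Bigr|
\leq C\inf_{0<u<1}\Bigl\{u+N^{-1/2}\int_u^2v^{-d/(2s_g)}\,dv\Bigr\}.
\]
The right side has order $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{-s_g/d}$ in the three cases. \qed

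\section{Comparison of two mixtures}\label{app:mixtures}
Both nonparametric lower bounds use the following scheme. Reweighting the prior by the total mass and factorising over clusters follow \citet{aronow2026}.

Partition $[0,1]^d$ into \emph{outcome cells} of side $h_g$, and $[0,1]^k$ into \emph{propensity cells} of side $h_p$. Assume $h_g^d+h_p^k\leq CN^{-1-\epsilon}$ for some $\epsilon>0$. A history $x$ \emph{touches} the outcome cells containing $x_1,\ldots,x_T$ and the propensity cell containing $(x_t)_{t\in\mathcal S}$. The cells carry independent discrete latent variables. Denote their collection by $\Theta$ and its law by $\Pi_0$.

Code the group by $\sigma=2G-1$. Let $\nu$ be a probability law of histories with density at most $B/64$. Take a weight $w_\Theta(x,\sigma)\in[1/8,8]$ and a mean vector $\mu_\Theta(x,\sigma)\in\mathbb R^T$ with entries $O(b)$, where $b\to0$. Both may depend on $\Theta$ only through the cells touched by $x$.

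Under $P_\Theta^\pm$, the pair $(X,\sigma)$ has density $w_\Theta/\mathcal Z_\Theta$ relative to the product of $\nu$ and the uniform law on $\{\pm1\}$. Here $\mathcal Z_\Theta$ is the normalising constant, so Assumption~\ref{ass:density} holds. The outcome is $Y=\pm\mu_\Theta(X,\sigma)+U$, with an independent $U\sim N(0,I_T)$. Let $\mathbb P^\pm$ be the mixture of $(P_\Theta^\pm)^{\otimes N}$ under the prior proportional to $\mathcal Z_\Theta^N\Pi_0$. The \emph{design} $(X_i,\sigma_i)_{i\leq N}$ has the same law under both mixtures.

Link two units if they touch a common cell, and call the connected components \emph{clusters}. For a cluster $\mathcal C$ and a multi-index $l=(l_{it})_{i\in\mathcal C,\,t\leq T}$ of total degree $|l|$, define
\begin{equation}
\mathcal N_{\mathcal C}(l)=\E_{\Pi_0}\prod_{i\in\mathcal C}\Bigl\{w_\Theta(X_i,\sigma_i)\prod_t\mu_{\Theta,t}(X_i,\sigma_i)^{l_{it}}\Bigr\}.
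\label{eq:cluster-moment}
\end{equation}
The expectation holds the design fixed.

\begin{lemma}[Odd moments control the testing distance]\label{lem:testing}
Fix an integer $M>1/\epsilon$ with $Nb^{2M+2}\to0$.

\emph{(i)} The number of linked pairs is $O_p(N^{1-\epsilon})$. With probability tending to one, every cluster has at most $M$ units.

\emph{(ii)} Suppose that
\begin{equation}
\sum_{\mathcal C}\ \max_{|l|\leq M,\ |l|\ \mathrm{odd}}\mathcal N_{\mathcal C}(l)^2=o_p(1).
\label{eq:criterion}
\end{equation}
Suppose also that every $P_\Theta^\pm$ belongs to a class $\mathcal Q$ and has coefficient $\pm\theta_*$, where $\theta_*>0$. Then $\rad(\mathcal Q)\geq\theta_*$ for all large $N$.
\end{lemma}

\begin{proof}
Given $\Theta$ and one history, another unit is linked to it with probability at most $CN^{-1-\epsilon}$. This bounds the number of pairs. Summing over spanning trees, the expected number of connected sets of $M+1$ units is at most $CN^{M+1}N^{-(1+\epsilon)M}\to0$. This proves (i).

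Given the design, the posterior of $\Theta$ is proportional to $\Pi_0\prod_iw_\Theta(X_i,\sigma_i)$, because the factors $\mathcal Z_\Theta^N$ cancel. Different clusters touch different cells. Their outcomes are therefore conditionally independent under either mixture.

Consider a cluster of at most $M$ units, with stacked mean $\mu$, and write $\E_*$ for the posterior mean. For large $N$ we have $\|\mu\|\leq1$. The two outcome densities, relative to the standard normal law, are $L_\pm(y)=\E_*\exp(\pm\mu'y-\|\mu\|^2/2)$. They satisfy $L_++L_-\geq2e^{-1/2}>1$. By the Hermite expansion, their squared Hellinger distance is at most
\[
\int(L_+-L_-)^2\,dN(0,I)=4\sum_{|l|\ \mathrm{odd}}\frac{(\E_*\mu^l)^2}{l!}.
\]
Here $\E_*\mu^l=\mathcal N_{\mathcal C}(l)/\mathcal N_{\mathcal C}(0)$ and $\mathcal N_{\mathcal C}(0)\geq8^{-M}$. The terms with $|l|>M$ total at most $4\sum_{j>M}\E_*\|\mu\|^{2j}/j!\leq Cb^{2M+2}$.

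Squared Hellinger distance is subadditive over products. By~\eqref{eq:criterion}, the conditional total variation distance tends to zero in probability, and so $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\to0$. If $\rad(\mathcal Q)<\theta_*$, the sign of a suitable estimator tests the two mixtures with total error at most $\gamma+1/2<1$. This is impossible for large $N$.
\end{proof}

We also use a standard scaling fact. Suppose that, on each cell of side $h$, a function vanishes near the boundary and has rescaled derivatives up to order $\lceil s\rceil$ bounded by $\delta$. Then its $C^s$ norm is at most $C\delta h^{-s}$.

\section{Hiding a treatment effect in within-unit differences}\label{app:labels}
A \emph{pattern} $F$ consists of units $i=1,\ldots,n$. Each unit has one \emph{propensity vertex} $u(i)$ and $T$ ordered \emph{outcome vertices} $v(i,1),\ldots,v(i,T)$. Units may share vertices, and every vertex is used. We require that the bipartite multigraph with edges $\{i,v(i,t)\}$ has no cycle, where a double edge counts as a cycle. Sharing of propensity vertices is unrestricted. A pattern is \emph{connected} if its units are connected through shared vertices of either kind.

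A \emph{label system} $\mathbf W=(f_0,f_1,\mathsf g)$ on finite sets $\Omega$ and $\Xi$ consists of functions $f_0,f_1:\Omega\times\Xi^T\to\mathbb R$ and $\mathsf g:\Xi\to\mathbb R$. A labelling of $F$ gives each propensity vertex a label $\omega_u\in\Omega$ and each outcome vertex a label $\xi_v\in\Xi$. Write
\[
\bxi_i=(\xi_{v(i,t)})_{t\leq T},\qquad y_{it}=\mathsf g(\xi_{v(i,t)})-\mathsf g(\xi_{v(i,1)}).
\]
For signs $\sigma\in\{\pm1\}^n$, a multi-index $l=(l_{it})_{i\leq n,\,t\geq2}$ and real numbers $a$ and $\tau$, put
\begin{equation}
\Phi_{F,l}(\sigma)=\sum_{\text{labellings}}\ \prod_{i=1}^n\Bigl\{(f_0+a\sigma_if_1)(\omega_{u(i)},\bxi_i)\prod_{t\geq2}(y_{it}+a\tau\sigma_iP_t)^{l_{it}}\Bigr\}.
\label{eq:Phi}
\end{equation}
The term $a\tau\sigma_iP_t$ will be the treatment effect, so it is essential that $\tau\neq0$ in the next lemma.

\begin{lemma}[Vanishing odd moments on all small patterns]\label{lem:labels}
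For every $M$ there are finite sets $\Omega$ and $\Xi$ and constants $\tau,a_0\in(0,1)$ with the following property. For each $a\in[0,a_0]$ there is a label system with $|f_0-1|\leq1/2$, $|f_1|\leq1$ and $|\mathsf g|\leq1$ such that:

\emph{(a)} $\Phi_{F,l}(\sigma)=0$ for every pattern with at most $M$ units, every $\sigma$, and every $l$ with $|l|\leq M$ odd;

\emph{(b)} each $f_1(\omega,\cdot)$ is a linear combination of the functions $f_0(\omega',\cdot)$, $\omega'\in\Omega$, with coefficients bounded uniformly in $a$.
\end{lemma}

\begin{proof}
The sum~\eqref{eq:Phi} factorises over connected components. If $|l|$ is odd, some component has odd degree. It therefore suffices to treat connected patterns.

The sign $\sigma_i$ enters only through $a\sigma_i$, and $\sigma_i^2=1$. Hence
\[
\Phi_{F,l}(\sigma)=\sum_{I\subseteq\{1,\ldots,n\}}\Bigl(\prod_{i\in I}a\sigma_i\Bigr)\Psi_{F,I,l}(\mathbf W;a,\tau),
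\]
where $\Psi_{F,I,l}$ is a polynomial in $a$, $\tau$ and the entries of $\mathbf W$. It depends only on the isomorphism class of $(F,I,l)$. Let $\mathcal K$ be the finite set of classes with $F$ connected, $n\leq M$ and $|l|\leq M$ odd. We must make the vector $\Psi=(\Psi_K)_{K\in\mathcal K}$ vanish. At $\tau=0$ its coordinates are
\[
\Psi^0_{F,I,l}(\mathbf W)=\sum_{\text{labellings}}\ \prod_{i\notin I}f_0(\omega_{u(i)},\bxi_i)\prod_{i\in I}f_1(\omega_{u(i)},\bxi_i)\prod_{i,\,t\geq2}y_{it}^{l_{it}}.
\]

\emph{Step 1: the $\Psi_K^0$ are linearly independent.} Suppose $\sum_Kc_K\Psi_K^0$ vanishes for all label systems on all finite label sets, and that some coefficient is nonzero. Among the classes with $c_K\neq0$, choose $K=(F,I,l)$ with the most vertices.

Use the vertices of $F$ themselves as labels. Distinct units of $F$ have distinct vertex tuples, since $T\geq2$ and there is no cycle. Give $f_0$ and $f_1$ arbitrary values $x_{0i}$ and $x_{1i}$ at the tuple of unit $i$, and set them to zero elsewhere. The edges $\{v(i,1),v(i,t)\}$, $t\geq2$, form a forest. The differences $z_{it}=\mathsf g(v(i,t))-\mathsf g(v(i,1))$ can therefore also be given arbitrary values.

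For any class $K'=(F',I',l')$, a labelling contributes to $\Psi^0_{K'}$ only if it sends the tuple of each unit of $F'$ to the tuple of a unit of $F$. It then contributes one monomial in the free variables $(x_0,x_1,z)$. The monomial
\[
\prod_{i\notin I}x_{0i}\prod_{i\in I}x_{1i}\prod_{i,\,t\geq2}z_{it}^{l_{it}}
\]
arises exactly when the labelling is bijective on units and carries $(I',l')$ to $(I,l)$. Such a labelling is onto the vertices of $F$. If $c_{K'}\neq0$, the choice of $K$ forces it to be bijective on vertices, so $K'=K$. The coefficient of this monomial in the sum is thus a positive multiple of $c_K$, a contradiction.

It follows that there are finitely many systems $\mathbf W_j$ whose vectors $\Psi^0(\mathbf W_j)$ span $\mathbb R^{\mathcal K}$.

\emph{Step 2: a zero of $\Psi^0$ with surjective derivative.} Let $\mathbf W_j^-$ be a copy of $\mathbf W_j$ with $\mathsf g$ negated. Form the disjoint union of all the $\mathbf W_j$ and $\mathbf W_j^-$, with $f_0=f_1=0$ on tuples that mix blocks. Add pairs of propensity labels, on which $f_0=f_1=0$, until $|\Omega|\geq2|\Xi|^T$. Swapping the copies and the added pairs defines an involution of $\Omega$ and of $\Xi$ without fixed points.

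Let $\mathcal E$ be the vector space of all systems on these label sets. Let $\mathcal E_0$ be the subspace on which the involution preserves $f_0$ and $f_1$ and negates $\mathsf g$. Since $|l|$ is odd, $\Psi^0=0$ on $\mathcal E_0$. The disjoint union belongs to $\mathcal E_0$.

Because the patterns are connected, $\Psi^0$ is additive over the blocks of the union. Multiplying $\mathsf g$ by $1+t$ on the single block $\mathbf W_j$ has derivative $(|l|\Psi^0_{F,I,l}(\mathbf W_j))_{\mathcal K}$ at $t=0$. These vectors span $\mathbb R^{\mathcal K}$, because $|l|\geq1$. The derivative of $\Psi^0:\mathcal E\to\mathbb R^{\mathcal K}$ is therefore surjective at the union.

\emph{Step 3: moving near the constant system.} By Step 2, some maximal minor of this derivative is a nonzero polynomial on $\mathcal E_0$. Some maximal minor of the $|\Omega|\times|\Xi|^T$ matrix $f_0$ is also a nonzero polynomial on $\mathcal E_0$, because half of its rows are unrestricted there. The product of the two minors is nonzero on a dense subset of $\mathcal E_0$. Choose $\mathbf W_*$ in that subset, with all entries within $1/4$ of those of $(1,0,0)\in\mathcal E_0$.

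Now $\Psi(\mathbf W_*;0,0)=0$, and the derivative in $\mathbf W$ is surjective. The implicit function theorem gives a continuous solution $\mathbf W(a,\tau)\in\mathcal E$ of $\Psi(\mathbf W;a,\tau)=0$ near $(0,0)$, with $\mathbf W(0,0)=\mathbf W_*$. Fix a small $\tau>0$ and a small $a_0>0$. Continuity gives the stated bounds and keeps the chosen minor of $f_0$ away from zero, which proves (b).
\end{proof}

\section{Reproducing the construction with a smooth propensity}\label{app:states}
The weight $f_0+a\sigma f_1$ makes group membership depend on the outcome labels, so its propensity is rough. We now reproduce its moments by averaging over weights with smooth propensities. The interpolation and positivity steps adapt \citet{aronow2026}.

Fix $M$, the system of Lemma~\ref{lem:labels} at a given $a$, and a number $\bar a>0$. A \emph{state} $\st$ consists of
\begin{itemize}
\item labels $\omega_1,\ldots,\omega_M\in\Omega$;
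\item continuous functions $\phi_1,\ldots,\phi_M:[0,1]^k\to[1/2,2]$;
\item a finite product $\pi(z,\sigma)$ of factors $1+\sigma uz^\beta$, where $|u|\leq\bar a$ and $z^\beta$ is a monomial of degree at most $M$.
\end{itemize}
The \emph{length} of a state is the number of factors in $\pi$. For $o=(z,\sigma,\bxi)\in[0,1]^k\times\{\pm1\}\times\Xi^T$, define
\begin{equation}
w_\st(o)=\frac{\pi(z,\sigma)}M\sum_{r=1}^M\phi_r(z)f_0(\omega_r,\bxi),\qquad
\bar w_\st(o)=\frac{\pi(z,\sigma)}M\sum_{r=1}^M\phi_r(z)(f_0+a\sigma f_1)(\omega_r,\bxi).
\label{eq:weights}
\end{equation}
In $w_\st$, the group enters only through the polynomial $\pi$. For bounded length and small $\bar a$, we have $w_\st\in[1/8,8]$.

\begin{lemma}[Moment reproduction away from close points]\label{lem:states}
Fix an integer $R\geq1$. For an integer $L\geq0$, put $\delta=(L+1)^{M^2}2^La/\bar a$, and suppose that $\delta$ and $\bar a$ are sufficiently small. There are discrete probability laws $\Pi$ and $\bar\Pi$ on states of length at most $RM$, and sets $\mathcal B_n\subseteq([0,1]^k)^n$ for $n\leq M$, such that:

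\emph{(a)} under $\bar\Pi$, the $\omega_r$ are independent, uniform and independent of $(\phi_1,\ldots,\phi_M,\pi)$;

\emph{(b)} $\mathcal B_1$ is empty, and $\mathcal B_n$ has Lebesgue measure at most $C(L+1)^M2^{-Lk}$;

\emph{(c)} for all $n\leq M$ and all $o_1,\ldots,o_n$,
\[
\Bigl|\E_\Pi\prod_{i\leq n}w_\st(o_i)-\E_{\bar\Pi}\prod_{i\leq n}\bar w_\st(o_i)\Bigr|
\leq C\delta^R+Ca\,\ind\{(z_1,\ldots,z_n)\in\mathcal B_n\}.
\]
The constants and the smallness thresholds do not depend on $L$, $a$ or $\bar a$.
\end{lemma}

\begin{proof}
\emph{Step 1: a cutoff.} Let $\vartheta$ be a smooth, radial and radially nonincreasing function, equal to one for $|z|\leq\sqrt k$ and to zero for $|z|\geq2\sqrt k$. Put $\vartheta_*(z)=\vartheta(z)-\vartheta(2z)\geq0$. This function vanishes near the origin, and $\sum_{e\geq0}\vartheta_*(2^ez)=1$ for $0<|z|\leq\sqrt k$. Set $\chi_1=1$ and
\[
\chi_n(z_1,\ldots,z_n)=\sum_{(e_{ij})}\ \prod_{i<j}\vartheta_*\bigl(2^{e_{ij}}(z_i-z_j)\bigr).
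\]
The sum runs over symmetric arrays of nonnegative integers with $\sum_{j\neq i}e_{ij}\leq L$ for every $i$. The function $\chi_n$ is symmetric, takes values in $[0,1]$ and vanishes near coincident points. Let $\mathcal B_n=\{\chi_n<1\}$.

If distinct points lie in $\mathcal B_n$, there are an index $i$ and integers $e_{ij}$ with sum $e>L$ such that $|z_i-z_j|\leq2\sqrt k\,2^{-e_{ij}}$ for all $j\neq i$. The measure of $\mathcal B_n$ is therefore at most $C\sum_{e>L}(e+1)^M2^{-ek}$. This proves (b).

\emph{Step 2: interpolation.} For distinct points, define
\[
\mathcal L_i(y)=\prod_{j\neq i}\frac{\langle y-z_j,\,z_i-z_j\rangle}{|z_i-z_j|^2}
=\sum_{|\beta|\leq M}\mathcal L_{i\beta}(z_1,\ldots,z_n)\,y^\beta,
\qquad\Sigma_\beta=\sum_{j\leq n}\sigma_jz_j^\beta.
\]
Since $\mathcal L_i(z_j)=\ind\{i=j\}$,
\begin{equation}
\sigma_i=\sum_\beta\mathcal L_{i\beta}\Sigma_\beta.
\label{eq:sign-identity}
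\end{equation}

Let $\|\Gamma\|_\otimes$ be the infimum of $\sum_j|c_j|$ over countable representations $\Gamma=\sum_jc_j\prod_i\psi_{ji}(z_i)$ with continuous $|\psi_{ji}|\leq1$. This norm is submultiplicative. If $\Gamma_0$ is a fixed smooth function of compact support, then $\|\Gamma_0(2^e(z_i-z_j))\|_\otimes\leq C$ for all $e\geq0$. Indeed, on a fixed large torus, the Fourier coefficient of $\Gamma_0(2^e\cdot)$ at $\mathbf n\in\mathbb Z^k$ is at most $C2^{-ek}(1+2^{-e}|\mathbf n|)^{-k-1}$. These bounds have a bounded sum, and each Fourier mode separates into products of sines and cosines.

Each $\mathcal L_{i\beta}$ is a finite sum of terms. Every term is a product of coordinates of the points and, for each $j\neq i$, one coordinate of $(z_i-z_j)/|z_i-z_j|^2$. Multiplying $\vartheta_*(2^ez)$ by one or two coordinates of $z/|z|^2$ gives $2^e$ or $2^{2e}$ times a function $\Gamma_0(2^ez)$ of the preceding kind. There are at most $(L+1)^{M^2}$ arrays, each with row sums at most $L$. Hence, for $I\subseteq\{1,\ldots,n\}$,
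\begin{equation}
\Bigl\|\chi_n\prod_{i\in I}\mathcal L_{i\beta_i}\Bigr\|_\otimes\leq C(L+1)^{M^2}2^{L|I|}.
\label{eq:tensor}
\end{equation}

\emph{Step 3: a signed correction.} Let $\st$ have length at most $(R-1)M$. We construct a discrete signed measure $\Lambda_\st$ on states whose length exceeds that of $\st$ by at most $M$. It has total mass zero, total variation at most $C\delta$, and satisfies
\begin{equation}
\int\prod_{i\leq n}w_{\st'}(o_i)\,\Lambda_\st(d\st')
=\chi_n\Bigl\{\prod_{i\leq n}\bar w_\st(o_i)-\prod_{i\leq n}w_\st(o_i)\Bigr\},\qquad1\leq n\leq M.
\label{eq:signed}
\end{equation}

Fix $n$. Expand the right side over the nonempty set $I$ of indices that contribute $a\sigma_if_1$. Replace $f_1$ using Lemma~\ref{lem:labels}(b), replace each such $\sigma_i$ using~\eqref{eq:sign-identity}, and apply~\eqref{eq:tensor}. The result is a countable linear combination of terms
\begin{equation}
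\prod_{j\leq e}(\bar a\Sigma_{\beta_j})\prod_{i\leq n}\pi(z_i,\sigma_i)\psi_i(z_i)f_0(\omega_i',\bxi_i),
\qquad1\leq e\leq n,\quad|\psi_i|\leq1.
\label{eq:term}
\end{equation}
The absolute coefficients sum to at most $C(L+1)^{M^2}\sum_{e=1}^n(2^La/\bar a)^e\leq C\delta$. The right side of~\eqref{eq:signed} is symmetric in $o_1,\ldots,o_n$, so each term may be replaced by its average over permutations.

For one such term, consider the states $\st'$ with labels $\omega_r'$ and
\[
\phi_r'=v(1+x_r\psi_r),\qquad
\pi'=\pi\prod_{j\leq e}(1+\sigma u_j\bar az^{\beta_j}),
\]
where $v\in[1,4/3]$ and $|x_r|,|u_j|\leq1/2$. For $r>n$, take $\psi_r=0$ and any label. For $0\leq n'\leq M$, the product $\prod_{i\leq n'}w_{\st'}(o_i)$ is a polynomial of degree at most $M$ in each of the variables $v,x_r,u_j$. It is homogeneous of degree $n'$ in $v$. Its coefficient of $v^nx_1\cdots x_nu_1\cdots u_e$ is therefore zero if $n'\neq n$. If $n'=n$, that coefficient is $n!\,M^{-n}$ times the permutation average of~\eqref{eq:term}.

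By polynomial interpolation, this coefficient is a fixed linear combination of the values on a fixed finite grid. We thus obtain a signed measure of bounded variation that produces the averaged term at order $n$ and zero at all other orders, including order zero. Summing over the terms and over $n$ gives $\Lambda_\st$.

\emph{Step 4: positivity.} Let $\mathsf m_0$ be the law with uniform independent labels, $\phi_r\equiv1$ and $\pi\equiv1$. For $0\leq j<R$, define
\[
\mathsf n_j=\sum_\st\mathsf m_j(\st)\Lambda_\st,\qquad
\mathsf m_{j+1}(\omega,\phi,\pi)=\sum_{\omega'\in\Omega^M}|\mathsf n_j|(\omega',\phi,\pi).
\]
Then $\mathsf m_{j+1}\geq|\mathsf n_j|$. The measure $\mathsf m_j$ does not depend on $\omega$, is supported on states of length at most $jM$, and has mass at most $(C\delta)^j$. Let $z_0\geq1$ be the mass of $\sum_{j\leq R}\mathsf m_j$, and set
\[
\bar\Pi=z_0^{-1}\sum_{j\leq R}\mathsf m_j,\qquad\Pi=\bar\Pi+z_0^{-1}\sum_{j<R}\mathsf n_j.
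\]
Both are probability laws, and (a) holds. Apply~\eqref{eq:signed} to each $\mathsf m_j$ with $j<R$. Only $\mathsf m_R$ is left uncorrected, so
\[
\E_\Pi\prod_iw_\st(o_i)=\E_{\bar\Pi}\Bigl[\chi_n\prod_i\bar w_\st(o_i)+(1-\chi_n)\prod_iw_\st(o_i)\Bigr]+O(\delta^R).
\]
The two products differ by $O(a)$, which proves (c).
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rank}}\label{app:main}
Section~\ref{app:upper} supplies all the upper bounds. For the lower bounds of order $N^{-1/2}$, take uniform covariates, $p=1/2$, standard normal errors and $g_0=\alpha_i=\lambda_t=0$. The laws of the sample at $\theta_0=\pm cN^{-1/2}$ have Kullback--Leibler divergence $O(c^2)$. For small $c$, their total variation distance is below $1-2\gamma$.

\subsection{The lower bound in Theorem~\ref{thm:main}(ii)}
\paragraph{Scales.}
Fix $\epsilon>0$ and integers $M>\max\{1/\epsilon,d/s_g\}$ and $R>1/\epsilon$. With $\eta$ as in~\eqref{eq:balance}, choose $h_g\asymp N^{-(1+\epsilon)/d}$ and
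\[
\begin{cases}
h_p\asymp N^{-(1+\epsilon)/k},\quad2^{-L}=\eta,&\text{if }s_p>1,\\
h_p\asymp\eta N^{-(1+\epsilon)/k},\quad L=0,&\text{if }s_p\leq1.
\end{cases}
\]
Put $b=h_g^{s_g}N^{-\epsilon}$, $\bar a=h_p^{s_p}N^{-\epsilon}$ and $a=2^{-L}\bar aN^{-\epsilon}$. In both cases, \eqref{eq:balance} gives
\begin{equation}
ab\asymp N^{-\rho-(3+\kappa)\epsilon},\qquad
N^2h_p^k2^{-Lk}\asymp N^{2\rho-\epsilon},\qquad
\delta=(L+1)^{M^2}N^{-\epsilon},
\label{eq:scales}
\end{equation}
with $L=O(\log N)$. Lemmas~\ref{lem:labels} and~\ref{lem:states} apply for large $N$, and $Nb^{2M+2}\to0$.

\paragraph{The laws.}
The \emph{core} of a cell is the concentric cube containing a fraction $1-1/(2T+2)$ of its volume. Let $\nu$ be uniform on the histories that lie in the cores of all the cells they touch. These histories have Lebesgue measure at least $1/2$.

Under $\Pi_0$, each outcome cell receives a uniform label in $\Xi$, and each propensity cell receives a state from $\Pi$. For a history $x$, let $\bxi=(\xi_1,\ldots,\xi_T)$ be the labels of its outcome cells, let $\st$ be the state of its propensity cell, and let $z\in[0,1]^k$ be its rescaled position in that cell. Set
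\[
w_\Theta(x,\sigma)=w_\st(z,\sigma,\bxi),\qquad
\mu_{\Theta,t}(x,\sigma)=b\{\mathsf g(\xi_t)-\mathsf g(\xi_1)+a\tau\sigma P_t\}.
\]

Then $P_\Theta^\pm$ satisfies~\eqref{eq:model}, with $g_0=\pm b\,\mathsf g(\xi)$ on the core of a cell labelled $\xi$, and
\[
\alpha_i=-g_0(X_{i1}),\qquad\theta_0=\pm2\tau ab,\qquad\lambda_t=-\theta_0P_t/2.
\]
The probability of $G=1$ given the whole history is $\pi(z,1)/\{\pi(z,1)+\pi(z,-1)\}$. It depends only on $A$. Its difference from $1/2$ is $O(\bar a)$, as are its derivatives in $z$ of any fixed order.

Extend $g_0$ and $p-1/2$ beyond the cores by multiplying their formulas by fixed smooth cutoffs. By the scaling fact in Section~\ref{app:mixtures}, their H\"older norms are $O(N^{-\epsilon})$. For large $N$, every $P_\Theta^\pm$ therefore lies in $\mathcal P$ and has $p\in[1/4,3/4]$.

\paragraph{The design.}
Consider the multigraph that joins each unit to its $T$ outcome cells. A cycle through $j\geq1$ units uses $j$ cells and specifies the cells of two dates for each unit. The expected number of cycles is thus at most
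\[
\sum_{j\geq1}\bigl(N\cdot h_g^{-d}\cdot T^2Bh_g^{2d}\bigr)^j=O(N^{-\epsilon}).
\]
By this bound and Lemma~\ref{lem:testing}(i), we may assume that there is no cycle and that every cluster has at most $M$ units.

Call a propensity cell \emph{bad} if it contains $n\leq M$ units whose rescaled positions lie in $\mathcal B_n$. By Lemma~\ref{lem:states}(b) and~\eqref{eq:scales}, the expected number of bad cells is at most
\[
C\sum_{n=2}^Mh_p^{-k}(BNh_p^k)^n(L+1)^M2^{-Lk}=o(N^{2\rho}).
\]

\paragraph{The odd moments.}
Fix a cluster $\mathcal C$ and a multi-index with $|l|\leq M$ odd. Since $\mu_{\Theta,1}=0$, we may assume $l_{i1}=0$ for all $i$. In~\eqref{eq:cluster-moment}, hold the outcome labels fixed. The means are then fixed, and the states of different propensity cells are independent. Applying Lemma~\ref{lem:states}(c) to each of these cells gives
\[
\mathcal N_{\mathcal C}(l)=\bar{\mathcal N}_{\mathcal C}(l)+O\bigl(b\delta^R+ab\,\ind\{\mathcal C\text{ touches a bad cell}\}\bigr).
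\]
Here $\bar{\mathcal N}_{\mathcal C}$ is defined with $\bar w_\st$ and $\bar\Pi$ in place of $w_\st$ and $\Pi$.

Expand the sums over $r$ in~\eqref{eq:weights}, so that each unit $i$ selects an index $r_i$. Each selection defines a pattern $F$. Its outcome vertices are the outcome cells, and $u(i)$ is the pair formed by the propensity cell of unit $i$ and the index $r_i$. By Lemma~\ref{lem:states}(a), the labels of all these vertices are uniform, mutually independent, and independent of the factors $\pi$ and $\phi_{r_i}$. The corresponding term is therefore a multiple of $\Phi_{F,l}(\sigma)$, which is zero by Lemma~\ref{lem:labels}(a). Hence $\bar{\mathcal N}_{\mathcal C}(l)=0$.

The sum in~\eqref{eq:criterion} is consequently $O(N\delta^{2R})+(ab)^2o_p(N^{2\rho})=o_p(1)$. Lemma~\ref{lem:testing} and~\eqref{eq:scales} give $\rad(\mathcal P)\geq2\tau ab\geq N^{-\rho-4\epsilon}$ for large $N$. Since $\epsilon$ is arbitrary, the theorem follows. \qed

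\subsection{The lower bounds in Theorem~\ref{thm:rank}}
Every element of $\mathcal M_W$ is a function of $(X_i,t)$. If the full-history propensity lies in $[1/4,3/4]$, then
\[
J_{\mathcal M}\geq q(1-q)\,\E\Var(G_i\mid X_i)\geq3q(1-q)/16\geq1/B.
\]
All the laws used in this section therefore belong to $\mathcal P_J$. This gives the bounds of order $N^{-1/2}$. If $s_g<d/2$, apply the preceding construction with $s_p$ so small that $\kappa<1/2$. As $s_p\downarrow0$, its exponent $\rho$ tends to $s_g/d$. \qed

\section{Proofs of Theorem~\ref{thm:incidental} and Corollary~\ref{cor:thirds}}\label{app:incidental}
\subsection{Proof of Theorem~\ref{thm:incidental}}
\paragraph{Scales and support.}
Choose $\epsilon\in(0,s_g/d)$ with $(1+\epsilon)\kappa<1/2-\epsilon/4$, and an integer $M>1/\epsilon$. Take dyadic sides $h_g\asymp N^{-(1+\epsilon)/d}$ and $h_p\asymp N^{-(1+\epsilon)/k}$. Since $m\geq2$, we have $h_g\leq h_p/8\leq1/64$ for large $N$. Put $b=h_g^{s_g}$ and $a=N^{-1/2+\epsilon/4}/b$. Then $a=o(h_p^{s_p})$ and $b=O(N^{-\epsilon})$.

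For a dyadic $h$, let $E_h\subset[0,1]$ contain the points whose relative position in their dyadic interval of length $h$ lies in $[1/8,3/8]\cup[5/8,7/8]$. On $E_h^d$, let $\mathsf s_h(x)$ equal $1$ or $-1$ according as the first coordinate of $x$ lies in the first or second of these parts. Let $\mathcal R_1$, $\mathcal R_{-1}$ and $\mathcal R_0$ be the slabs of $[0,1]^d$ whose first coordinate lies in $[0,1/8]$, $[1/4,3/8]$ and $[1/2,1]$, respectively.

To define $\nu$, draw a uniform sign $u$. Given $u$, draw the dates independently. Pre-treatment covariates are uniform on $\mathcal R_u\cap E_{h_p}^d$, and post-treatment covariates are uniform on $\mathcal R_0\cap E_{h_p}^d\cap E_{h_g}^d$. The sign $u$ can be read from any pre-treatment covariate. The density of $\nu$ is bounded in terms of $d$ and $T$.

\paragraph{The laws.}
Give every cell an independent uniform sign. Let $\zeta(x)$ be the sign of the propensity cell of $x$ multiplied by $\prod_{t\in\mathcal S}\mathsf s_{h_p}(x_t)$. For $t\geq t^*$, let $\xi(x_t)$ be the sign of the outcome cell of $x_t$ multiplied by $\mathsf s_{h_g}(x_t)$. Set $\mu_{\Theta,t}=0$ for $t<t^*$, and
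\begin{align*}
w_\Theta&=\Bigl\{1+\frac{\zeta-2au}{4T}\sum_{t\geq t^*}\xi(x_t)\Bigr\}\{1+\sigma(u/2+a\zeta)\},\\
\mu_{\Theta,t}&=b\Bigl\{\frac{a(\sigma-2u)}{3T}-\xi(x_t)\Bigr\},\qquad t\geq t^*.
\end{align*}
For $a\leq1/4$, the weight lies in $[1/8,8]$.

Put $\theta_*=2ab/(3T)$. The law $P_\Theta^+$ satisfies~\eqref{eq:model} with $\theta_0=\theta_*$, $\lambda_t=-\theta_*P_t/2$ and $\alpha_i=-\theta_*u_i$. Its outcome function equals $u\theta_*$ on $\mathcal R_u$ and $-b\xi$ on the post-treatment support. All these signs are reversed under $P_\Theta^-$. The propensity is $(1+u/2+a\zeta)/2$, a function of $A$. Within each cell, $\zeta$ and $\xi$ are constant on boxes separated from each other and from the boundary by a fixed fraction of the side. The scaling fact thus gives extensions satisfying Assumptions~\ref{ass:g} and~\ref{ass:p}, so $P_\Theta^\pm\in\mathcal P$.

\paragraph{The one-date distributions.}
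We use two cancellations under $\nu$. First, as a post-treatment $x_t$ ranges over one outcome cell, $\zeta$ is constant and $\xi(x_t)$ has mean zero. Second, for $t\in\mathcal S$, the function $\zeta$ has mean zero in $x_t$ given $u$ and the other dates.

Fix a pre-treatment date $t$ and integrate $w_\Theta$ over the other dates. The first cancellation removes every $\xi$ term. The second, applied at a post-treatment date in $\mathcal S$, removes $a\zeta$. The result is $1+\sigma u/2$.

Fix instead a post-treatment date $t$. The terms $\xi(x_{t'})$ with $t'\neq t$ again vanish. Given $x_t$, each of $u$, $\zeta$ and $u\zeta$ has mean zero, by the second cancellation at a pre-treatment date in $\mathcal S$. Therefore
\[
\E_\nu[(\zeta-2au)\{1+\sigma(u/2+a\zeta)\}\mid x_t]=\sigma(a-a)=0,
\]
and the integrated weight is one.

Thus $\mathcal Z_\Theta=1$, and the law $F_t$ of $(G,X_t)$ does not depend on $\Theta$. Its propensity is $1/2+u/4$ before treatment and $1/2$ afterwards. Both have fixed infinitely differentiable extensions with values in $[1/4,3/4]$.

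\paragraph{The odd moments.}
If $a$ is set to zero, reversing all the latent signs preserves $w_\Theta$ and negates $\mu_\Theta$. Hence $\mathcal N_{\mathcal C}(l)=O(ab^{|l|})$ for odd $|l|\leq M$ and clusters of at most $M$ units.

Now take a cluster consisting of one unit whose post-treatment covariates lie in distinct outcome cells. Direct calculation gives, for $t\geq t^*$,
\[
\E_{\Pi_0}w_\Theta=1+\frac{\sigma u}2,\qquad
\E_{\Pi_0}[w_\Theta\,\xi(x_t)]=-\frac{au}{2T},\qquad
(\sigma-2u)\Bigl(1+\frac{\sigma u}2\Bigr)=-\frac{3u}2.
\]
It follows that $\mathcal N_{\mathcal C}(l)=0$ when $|l|=1$. The odd moments of such a cluster are therefore $O(ab^3)$.

The expected number of units that visit some outcome cell twice is $O(Nh_g^d)=o(1)$. By Lemma~\ref{lem:testing}(i), there are $O_p(N^{1-\epsilon})$ clusters with more than one unit. The sum in~\eqref{eq:criterion} is thus
\[
O(Na^2b^6)+O_p(N^{1-\epsilon}a^2b^2)=O(N^{\epsilon/2}b^4)+O_p(N^{-\epsilon/2})=o_p(1).
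\]
Lemma~\ref{lem:testing} gives $\rad(\mathcal P_F)\geq\theta_*\geq N^{-1/2+\epsilon/5}$ for large $N$. This proves (i), after renaming $\epsilon$.

\paragraph{Group effects.}
Write $\alpha_i=\alpha^{(0)}+\alpha^{(1)}G_i$. At date $t$, the coefficient on $G_i$ in~\eqref{eq:model} is $\alpha^{(1)}+\theta_0P_t$. Estimate it by instrumental variables with an intercept, using the known instrument $G_i-p_t(X_{it})$. This instrument is bounded and uncorrelated with $g_0(X_{it})+U_{it}$, and its covariance with $G_i$ is at least $3/16$. The error is therefore $O_p(N^{-1/2})$. Subtracting the estimate at date $1$ from that at date $T$ proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:thirds}}
With unit effects, the stated class is contained in $\mathcal P$. When $\kappa<1/2$, it contains $\mathcal P_F$. Theorems~\ref{thm:main}(i) and~\ref{thm:incidental}(i) therefore give the boundary $\kappa=1/2$, which is $s=md/(2m+2)$.

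With group effects, each date is a cross-sectional partially linear model with coefficient $\alpha^{(1)}+\theta_0P_t$. The proof of Proposition~\ref{prop:series}(i) applies with $H_i=Y_{it}$, $A_i=X_{it}$ and untransformed controls. It gives error $O_p(N^{-1/2}+N^{-2s/d})$. The difference between dates $T$ and $1$ is thus root-$N$ consistent when $s\geq d/4$. \qed

\end{document}
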